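# Sharp Detection Boundaries for Classification Logit Two-sample Testing near Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification network can be turned into a two-sample test by comparing its average logit on held-out samples. For data within distance about $\sigma$ of a $d$-dimensional manifold in $\mathbb R^D$, Cheng and Cloninger proved that such a test has power once some smooth logit attains a softmax objective above $O(\sigma)+\tilde O(n^{-1/(2+d)})$, plus approximation and optimization errors. This paper determines the exact order of the threshold. For logits of Hölder smoothness $\beta$, the optimal threshold that is uniform in $D$ is
$$n^{-4\beta/(4\beta+d)}\vee n^{-3\beta/(2d)}\vee\sigma^{\min(\beta,2)}.$$
For fixed $D$ we find the optimal threshold at every noise level, and it tends to zero with $n$ even when $\sigma$ does not. The thresholds are attained at finite sample size, without logarithmic factors, by the logit test of a ReLU network whose output layer is trained by gradient ascent. The manifold is unknown, the densities need no regularity, and no assumption is made on the outcome of training. The matching lower bounds hold for all tests.

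## 1 Introduction

In the two-sample problem one observes samples from distributions $p$ and $q$ and must decide whether $p=q$. The classification logit test of Cheng and Cloninger [6] trains a network to separate the samples, and then compares the means of its logit on held-out data. The population training objective is
$$L[f]=\frac12\int\log\frac{2e^f}{1+e^f}\,dp+\frac12\int\log\frac{2}{1+e^f}\,dq .$$
Its supremum over all $f$ is the Jensen–Shannon divergence $\mathrm{JSD}(p,q)$.

The main theorem of [6] covers distributions that decay exponentially, at scale $\sigma$, away from a $d$-dimensional manifold. It proves consistency of the test when a smooth target function satisfies
$$L[f_{\rm tar}]>\Delta C+O(\varepsilon)+O(\sigma)+\tilde O(n^{-1/(2+d)}).\tag{1}$$
Here $\varepsilon$ is the network approximation error, and $\Delta C$ is an optimization error that is assumed to be small. Condition (1) requires smoothness of one witness function only, and none of $p$ or $q$.

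We keep this formulation and find the smallest possible right-hand side. Write $\vee,\wedge$ for maximum and minimum, put $0^0=1$, and define
$$\rho_0=n^{-\frac{4\beta}{4\beta+d}}\vee n^{-\frac{3\beta}{2d}},\qquad \rho_\infty=\rho_0\vee\sigma^{\beta\wedge2},$$
$$\rho=\rho_0\vee\Big(\frac{\sigma^{D-d}}{n^2}\Big)^{\frac{2\beta}{4\beta+D}}\vee\Big(\frac{\sigma^{D-d}}{n^{3/2}}\Big)^{\frac\beta D},$$
$$\rho_*=n^{-\frac{4\beta}{4\beta+d}}\vee n^{-\frac{3\beta}{2\beta+d}}\vee\Big(\frac{\sigma^{D-d}}{n^2}\Big)^{\frac{2\beta}{4\beta+D}}\vee\Big(\frac{\sigma^{D-d}}{n^{3/2}}\Big)^{\frac{2\beta}{2\beta+D}}.$$
The contributions, stated in Theorems 4.3 and 4.4, are the following.

- For fixed $D$ and a $\beta$-Hölder target, the right-hand side of (1) can be replaced by a constant times $\rho$, and no test does better. In particular, the floor $O(\sigma)$ disappears.
- With constants independent of $D$, the optimal threshold is $\rho_\infty$. For twice differentiable targets, (1) improves to $n^{-8/(8+d)}\vee n^{-3/d}\vee\sigma^2$. Further smoothness cannot improve $\sigma^2$.
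- If $\log(p/q)$ is itself $\beta$-Hölder, the optimal threshold for $\mathrm{JSD}(p,q)$ is $\rho_*$.

The upper bounds are for an explicit architecture and training rule, so no term $\Delta C$ appears.

### 1.1 Related works

**Network-based tests.** Khurana, Cheng and Cloninger [12] analyze short-time training through the neural tangent kernel, and note that a single gradient step can already give power. Wang et al. [21] study Hölder and network integral probability metrics on manifolds and obtain the order $n^{-\beta/d}$. Gerber, Han and Polyanskiy [10] show that classifier tests with sample splitting can be minimax optimal in total variation, for discrete distributions and for smooth densities.

**Minimax testing.** Both exponents in $\rho_0$ have precedents for other measures of separation. The first is Ingster's, for the squared $L^2$ distance between smooth densities; see [1], which also treats intrinsic dimension. The second comes from the $k^{2/3}$ sample complexity of closeness testing on $k$ points [3, 5, 20]. Do Ba et al. [9] transferred that complexity to the Wasserstein distance, which corresponds to $\beta=1$. Recent Wasserstein bounds in terms of covering numbers are in [14].

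Maximizing $L$ over a Hölder ball gives a restricted divergence of the kind studied in [4]. Related kernel tests are in [16]. We know of no earlier sharp rate for this divergence.

**Near-manifold data.** Cheng and Xie [7] prove power bounds for kernel tests under Hölder densities and noise below the bandwidth. Wang, Deb and Mukherjee [22] find a transition from $d$ to $D$ as the noise grows in pointwise regression. Neither work gives a sharp noise dependence for two-sample testing.

**Techniques.** Our normalization layer follows covariance-regularized kernel tests [11], and plays the role of flattening in [8]. Held-out linear witnesses appear in [13, 18]. Its analysis adapts an exchangeability argument for ridge regression [15]. Generic and random linear embeddings of manifolds are classical [2, 17]; we add a correction that retains the first-order signal normal to the manifold. The lower bound adapts the heavy and light atoms of [3, 8, 20].

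## 2 Logit test by a normalized network classifier

### 2.1 Preliminary: distributions and target functions

Let $\mu=(p+q)/2$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm, $|\cdot|$ for the Euclidean or $\ell^2$ norm, and $T[f]=\int f\,d(p-q)$. Then
$$L[f]=\tfrac14T[f]-\int\log\cosh(f/2)\,d\mu.\tag{2}$$

Fix $\beta,B>0$. The ball $\mathcal H^\beta(B)$ consists of the functions on $\mathbb R^D$ whose derivatives of order $0,\dots,\lceil\beta\rceil-1$ are bounded by $B$, and whose last such derivative is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$. Derivatives are measured in operator norm.

Fix $c_1\ge3$ and a compact set $\mathcal M\subset\mathbb R^D$. For $0\le\sigma\le1$, as in [6], let $\mathcal P_\sigma$ be the class of distributions with
$$\Pr[\operatorname{dist}(X,\mathcal M)>t\sigma]\le c_1e^{-t}\qquad(t\ge0).$$
We use one of two geometric assumptions, with $1\le d\le D$ and $K\ge1$.

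**Assumption 1.** For $0<h\le1$, the least number of balls of radius $h$ covering $\mathcal M$ lies between $K^{-1}h^{-d}$ and $Kh^{-d}$.

**Assumption 2.** There are at most $K$ smooth maps $\kappa_i:B^d(0,2)\to\mathcal M$ with the following properties.

- All their partial derivatives of order $0,\dots,\lceil\beta\rceil+d+2$ have norm at most $K$.
- $|\kappa_i(u)-\kappa_i(u')|\ge|u-u'|/K$.
- For each $x\in\mathcal M$, some $i$ has $\mathcal M\cap B(x,1/K)\subset\kappa_i(B^d(0,1))$.

Every compact smooth $d$-manifold without boundary satisfies Assumption 2 for some $K$. It implies Assumption 1 with a constant depending only on $K,d$. The on-manifold setting of [6] is $\sigma=0$. Their general sub-exponential setting is Assumption 1 with $\mathcal M$ the unit ball, $d=D$ and $\sigma=1$.

The level $\alpha>0$ and the type II error $\gamma>0$ are fixed, with $\alpha+\gamma<1$. Constants $c,C$, and those in $\lesssim$, depend only on $\alpha,\gamma,\beta,B,c_1,K,d,D$. We call them *intrinsic* if they do not depend on $D$.

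### 2.2 Network, training and test statistic

We observe $3n$ samples from each distribution, $n\ge2$, and split them into three equal parts.

**Hidden units.** Let $h_j=2^{-j}$, and draw $U$ uniformly from $[0,1]^D$. Let $\mathcal Q_j$ be the family of cubes $U+h_j(k+[0,1)^D)$, $k\in\mathbb Z^D$. Put $r=2\lceil\beta\rceil$. For $Q\in\mathcal Q_j$ with lower corner $x_Q$, and for each of the $R$ multi-indices $\nu$ of degree at most $r$, set
$$y=(x-x_Q)/h_j,\qquad e_{Q,\nu}(x)=\mathbf 1_Q(x)\,y^\nu .$$
A ReLU network with $O(\log(1/\epsilon))$ weights approximates multiplication on a bounded square to accuracy $\epsilon$ [23, Proposition 3]. Hence a ReLU network $M_\nu$ with $O(\log n)$ weights approximates $y^\nu$ on $[0,1]^D$ to accuracy $n^{-2}$. Our hidden units are the ReLU networks
$$\tilde e_{Q,\nu}(x)=\mathrm{ReLU}\big(\min\{M_\nu(y),\,1,\,n^2y_i,\,n^2(1-y_i):i\le D\}\big).$$
They take values in $[0,1]$ and vanish outside $Q$. The vector $\phi_j=R^{-1/2}(\tilde e_{Q,\nu})_{Q\in\mathcal Q_j,\nu}$ therefore satisfies $|\phi_j|\le1$.

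The units are grouped into finitely many *branches* $\Phi_b:\mathbb R^D\to\ell^2$ with $|\Phi_b|\le1$. The branches have weights $\pi_b>0$ with $\sum_b\pi_b\le1$. Both are specified in Section 4.2.

**Normalization.** From the first part of the data, obtain i.i.d. points $z_1,\dots,z_n\sim\mu$ by tossing a fair coin between the $i$-th samples of $p$ and $q$. Define
$$A_b=\mathrm{Id}+\sum_{i=1}^n\Phi_b(z_i)\Phi_b(z_i)^\top,\qquad \hat{\mathcal N}_b=2+\operatorname{tr}(\mathrm{Id}-A_b^{-1}),$$
$$\Psi=\Big(\sqrt{n\pi_b}\;\hat{\mathcal N}_b^{-1/4}A_b^{-1/2}\Phi_b\Big)_b .$$

**Training.** The logit is $f_w=\langle w,\Psi\rangle$. Let $L_n$ be the objective $L$ evaluated on the empirical measures of the second part. Choose any $\lambda\ge n^2$. Run gradient ascent on $L_n[f_w]-\frac\lambda2|w|^2$ from $w=0$, with step size $1/\lambda$. Let $\hat f$ be the logit after any positive number of steps, or the logit of the exact maximizer.

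**Testing.** On the third part, compute the statistic of [6]:
$$\hat T=\frac1n\sum_{x\in X_{\rm te}}\hat f(x)-\frac1n\sum_{y\in Y_{\rm te}}\hat f(y).$$
Recompute it under $m_{\rm perm}\ge1/\alpha$ independent uniform permutations of the test labels, obtaining $T_1,\dots,T_{m_{\rm perm}}$. Reject if
$$1+\#\{i:T_i\ge\hat T\}\le\alpha(m_{\rm perm}+1).$$
By exchangeability, the test has level $\alpha$ whenever $p=q$.

**Computational complexity.** Only cubes that contain a point of the first two parts contribute to $\hat f$, and we use $O(\log n)$ levels $j$. Thus $\hat f$ is a ReLU network with $O(n\log^2n)$ weights, and the procedure takes time polynomial in $n$.

### 2.3 Roadmap of analysis

The proof in [6] bounds $L_n-L$ uniformly over a network class. Our thresholds can lie below $n^{-1/2}$, so we analyze $\hat T$ directly.

1. Expand the target by scale and by distance from $\mathcal M$ (Proposition 3.2).
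2. For intrinsic constants, first reduce the dimension to $2d+2$, at a cost of $\sigma^{\beta\wedge2}$ (Theorem 3.3).
3. Bound the type II error in terms of any decomposition of a witness among the branches (Proposition 4.1).
4. Choose branches for which the costs of this decomposition are summable (Proposition 4.2).

All proofs are in Section 5.

## 3 Neural network approximation of near-manifold integrals

### 3.1 Expansion by scale and distance

Put
$$N(h)=h^{-d}\vee\sigma^{D-d}h^{-D},\qquad N_j=N(h_j).$$
The sequence $N_j$ is log-convex, with $N_0=1$ and $N_{j+1}\ge2N_j$. The upper bounds use only the following condition.

> **(G)** For $0<h\le1$, the set $\mathcal M$ is covered by $Ch^{-d}$ balls of radius $h$. For $t\ge0$, $\ \mu\{\operatorname{dist}(x,\mathcal M)>t^2\sigma\}\le Ce^{-t}$.

It holds under Assumption 1 when $p,q\in\mathcal P_\sigma$. For integers $j,t\ge0$, define the shell
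$$\mathcal S_{j,t}=\{Q\in\mathcal Q_j:\ t^2(h_j\vee\sigma)\le\operatorname{dist}(Q,\mathcal M)<(t+1)^2(h_j\vee\sigma)\}.$$

**Lemma 3.1.** *Under (G),*
$$\#\mathcal S_{j,t}\lesssim(1+t)^{2D}N_j,\qquad\sum_{Q\in\mathcal S_{j,t}}\mu(Q)\lesssim e^{-t}.$$
*If $\tau\ge0$ and $0<m\le N_je^\tau$, then $\sum_{Q\in\mathcal Q_j}1\wedge m\mu(Q)\lesssim(1+\tau)^{2D+1}N_j$.*

Let $\mathcal A(B)$ be the class of measurable $F$ with $|F|\le B$ such that, for every $j\ge0$ and $Q\in\mathcal Q_j$, some polynomial of degree at most $r$ is within $Bh_j^\beta$ of $F$ on $Q$. Taylor's theorem gives $\mathcal H^\beta(B)\subset\mathcal A(C)$ for every $U$.

**Proposition 3.2.** *Assume (G). With probability at least $1-\gamma/4$ over $U$, every $F\in\mathcal A(B)$ has coefficients $|a_{Q,\nu}|\lesssim h_j^\beta$, $Q\in\mathcal Q_j$, such that the functions*
$$g_{j,t}=\sum_{Q\in\mathcal S_{j,t}}\sum_\nu a_{Q,\nu}\tilde e_{Q,\nu},\qquad G_J=\sum_{j=0}^J\ \sum_{t=0}^{r(J-j)}g_{j,t}$$
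*satisfy, for all $j,t,J\ge0$,*
$$\|g_{j,t}\|\lesssim h_j^\beta e^{-t/2},\qquad\|F-G_J\|\lesssim h_J^\beta+1/n .$$

### 3.2 A second-order comparison of integrals

Replacing each point by a nearby point of $\mathcal M$ changes an integral by $O(\sigma)$. This is the origin of the noise term in (1). The next result shows that a Gaussian linear layer loses only $O(\sigma^2)$ for smooth targets, provided the witness may be changed.

**Theorem 3.3.** *Let Assumption 2 hold, $p,q\in\mathcal P_\sigma$ and $f\in\mathcal H^\beta(B)$. Fix a shifted grid in $\mathbb R^{2d+2}$. Let $W$ be a $(2d+2)\times D$ matrix of independent standard Gaussians. With probability at least $1-\gamma/2$, the following hold with intrinsic constants.*

1. *The set $W\mathcal M$ and the image of $\mu$ under $W$ satisfy (G).*
2. *There is $F\in\mathcal A(C)$ on $\mathbb R^{2d+2}$ such that*
$$T[F\circ W]\ge T[f]-C\sigma^{\beta\wedge2},\qquad\|F\circ W\|\le\|f\|+C\sigma^{\beta\wedge1}.$$

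## 4 Power of the network logit test

### 4.1 A finite-sample bound

For a branch with coordinates $\Phi_{b,k}$, define
$$\mathcal N_b=3+\sum_k1\wedge n\|\Phi_{b,k}\|^2 .$$
Note that $\mathcal N_b\le n+3$.

**Proposition 4.1.** *Fix the branches, and let $p,q$ be arbitrary. Suppose $g=\sum_bg_b$, where $g_b=\langle a_b,\Phi_b\rangle$, and $T[g]>0$. Then, with an absolute constant $C$,*
$$\Pr[\text{accept}]\le\frac{C}{\sqrt\alpha\,T[g]}\Big(\sum_b\frac{V_b}{\pi_b}\Big)^{1/2},\qquad V_b=\frac{\sqrt{\mathcal N_b}}n\Big(\frac{|a_b|^2}n+\|g_b\|^2\Big).$$

### 4.2 Choice of branches

Given a design parameter $0<\varrho\le1$, let $I$ be the largest integer with $h_I^{2\beta}\ge\varrho$. The *coarse branch* has weight $\pi_0=1/2$ and is
$$\Phi_0=\big(\sqrt{m_j/n}\,\phi_j\big)_{0\le j\le I},\qquad m_j=\frac n{2(1+I-j)^2}\wedge N_je^{r(I-j)}.$$
Since $\sum_jm_j\le n$, we have $|\Phi_0|\le1$.

There is one *fine branch* for each pair $j,t\ge0$ with $r(I-j)<t\le r(2I-j)$:
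$$\Phi_{j,t}=\sqrt{1\wedge(N_je^t/n)}\;\phi_j .$$
The fine weights sum to $1/2$, if there are any, and are proportional to the numbers $c_{j,t}>0$ given by
$$c_{j,t}^2=(1+t)^{4D}\,h_j^{2\beta}\,\frac{\sqrt{N_j\wedge n}}n\Big(e^{-t}+\frac{N_j}n\Big).$$
These choices do not involve $\mathcal M$, $p$ or $q$.

Solving for $\varrho$ shows that $\rho$ is the least solution of
$$N(\varrho^{1/(2\beta)})\le(n\varrho)^2,\qquad N(\varrho^{1/\beta})\le n^{3/2},\tag{3}$$
and that $\rho_*$ is the least solution of
$$N(\varrho^{1/(2\beta)})\le(n\varrho)^2\wedge n^{3/2}\varrho.\tag{4}$$

**Proposition 4.2.** *Assume (G) and the event of Proposition 3.2, and let $F\in\mathcal A(B)$. Assign $G_I$ to the coarse branch and $g_{j,t}$ to the fine branch $(j,t)$, so that the pieces sum to $G_{2I}$.*

1. *Under (3) or (4), $\ V_0\lesssim\varrho(\varrho+\|F\|^2)$.*
2. *Under (3), the fine branches satisfy $\sum V_{j,t}/\pi_{j,t}\lesssim\varrho^2$.*

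### 4.3 Testing power and its optimality

**Theorem 4.3.** *Let $n\ge2$, $0\le\sigma\le1$ and $p,q\in\mathcal P_\sigma$. The network logit test has level $\alpha$, and it has power at least $1-\gamma$ in each of the following cases.*

1. *Assumption 1 holds, $\varrho=\rho$, and $L[f_{\rm tar}]\ge C\rho$ for some $f_{\rm tar}\in\mathcal H^\beta(B)$.*
2. *Assumption 2 holds, the network is built in dimension $2d+2$ on the inputs $Wx$ with $\varrho=\rho_\infty$, and $L[f_{\rm tar}]\ge C\rho_\infty$ for some $f_{\rm tar}\in\mathcal H^\beta(B)$. Here $C$ is intrinsic.*
3. *Assumption 1 holds, $\varrho=\rho_*$, $dp=e^f\,dq$ for some $f\in\mathcal H^\beta(B)$, and $\mathrm{JSD}(p,q)\ge C\rho_*$.*

**Theorem 4.4.** *Let $n\ge2$ and $0\le\sigma\le1$. Consider any test based on $3n$ samples from each distribution that has level $\alpha$ on $\mathcal P_\sigma$. The test may know $\mathcal M$. In each case below, it has power less than $1-\gamma$ against some $p,q\in\mathcal P_\sigma$ with the stated property.*

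1. *Under Assumption 1: $L[f]\ge c\rho$ for some $f\in\mathcal H^\beta(B)$.*
2. *Under Assumption 2, if $D\ge2\lceil n^{3/2}\rceil$: $L[f]\ge c\rho_\infty$ for some $f\in\mathcal H^\beta(B)$, with $c$ intrinsic.*
3. *Under Assumption 1: $dp=e^f\,dq$ for some $f\in\mathcal H^\beta(B)$, and $\mathrm{JSD}(p,q)\ge c\rho_*$.*

*The same holds among distributions with Lebesgue densities if $\sigma>0$, and among those with densities on $\mathcal M$ if $\sigma=0$ and $\mathcal M$ is a manifold.*

The branches above depend on $\beta,d,\sigma$. This dependence can be removed at a logarithmic price.

**Corollary 4.5.** *Fix an integer $r\ge2$. Use the branches $\phi_j$ and $(j+1)^{-1/2}(\phi_0,\dots,\phi_j)$ for $0\le j\le2\log_2n$, all with equal weights. For all $d,\sigma$ and all $\beta$ with $2\lceil\beta\rceil\le r$, this one test satisfies parts 1 and 3 of Theorem 4.3 with $C$ replaced by $C(\log 2n)^C$. The constant may depend on $r$.*

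## 5 Proofs

### 5.1 Proofs in Section 3

**Proof of Lemma 3.1.** Put $s=h_j\vee\sigma$, and cover $\mathcal M$ by $Cs^{-d}$ balls of radius $s$. Each cube in $\mathcal S_{j,t}$ lies within $C(1+t)^2s$ of one of the centers. Comparing volumes,
$$\#\mathcal S_{j,t}\lesssim s^{-d}\big((1+t)^2s/h_j\big)^D=(1+t)^{2D}N_j .$$
For $t\ge1$, all points of these cubes are farther than $(t-1)^2\sigma$ from $\mathcal M$. This gives the mass bound. For the last claim, bound the summand by $1$ on the shells $t\le\tau$, and by $m\mu(Q)$ on the others. ∎

**Proof of Proposition 3.2.** Let $P_j$ be the piecewise polynomial approximation of $F$ at level $j$, and put $P_{-1}=0$. On $Q\in\mathcal Q_j$, the difference $P_j-P_{j-1}$ is a polynomial of degree at most $r$, bounded by $Ch_j^\beta$. Norms on such polynomials over the unit cube are equivalent. Hence
$$F=\sum_{j\ge0}\sum_{Q\in\mathcal Q_j}\sum_\nu a_{Q,\nu}e_{Q,\nu},\qquad|a_{Q,\nu}|\lesssim h_j^\beta .$$
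Let $\tilde F$ be the same series with $\tilde e$ in place of $e$, and put $\Delta_j=\sum_{Q\in\mathcal Q_j,\nu}|e_{Q,\nu}-\tilde e_{Q,\nu}|$.

We always have $\Delta_j(x)\le R$. Unless $x$ is within $n^{-2}h_j$ of the boundary of its cube, $\Delta_j(x)\le Rn^{-2}$. The position of a fixed $x$ in its cube is uniform, so $\mathbb E_U\|\Delta_j\|^2\lesssim n^{-2}$. By Markov's inequality, $\sum_jh_j^\beta\|\Delta_j\|\lesssim1/n$ with probability at least $1-\gamma/4$. On this event $\|F-\tilde F\|\lesssim1/n$ for every $F$.

The bound on $\|g_{j,t}\|$ follows from Lemma 3.1. Since $2^\beta e^{-r/2}<1$,
$$\|\tilde F-G_J\|\lesssim\sum_{j\le J}h_j^\beta e^{-r(J-j)/2}+\sum_{j>J}h_j^\beta\lesssim h_J^\beta .\qquad∎$$

**Proof of Theorem 3.3.** Write $Wx=(\Pi x,\langle\xi,x\rangle)$, where $\Pi$ has $2d+1$ rows. All constants in this proof are intrinsic. We intersect finitely many events, choosing the constants so that their failure probabilities sum to at most $\gamma/2$.

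*Step 1: charts and tails.* For fixed $y$ we have $\mathbb E|Wy|^2=(2d+2)|y|^2$. Apply this to the derivatives of $\kappa_i$ and integrate over $B^d(0,2)$. By Markov's inequality and Sobolev embedding, we may assume that all $\Pi\kappa_i$ and $\langle\xi,\kappa_i\rangle$ are bounded by $C$ in $C^{\lceil\beta\rceil+1}$. This gives the covering bound in (G).

Let $\bar x$ be a measurably chosen nearest point of $\mathcal M$ to $x$. If $\sigma=0$, then $x=\bar x$ almost everywhere. Otherwise, write $|W(x-\bar x)|=\chi|x-\bar x|$, where $\chi^2$ is chi-squared with $2d+2$ degrees of freedom. Since $\sqrt{ab}\le(a+b)/2$,
$$\mathbb E\int e^{\sqrt{|W(x-\bar x)|/\sigma}}\,d\mu\le\mathbb Ee^{\chi/2}\int e^{|x-\bar x|/(2\sigma)}\,d\mu\le C .$$
We may therefore assume that the integral on the left is at most $C$. This proves the tail bound in (G). It also gives, for each $a>0$,
$$\int\omega^a\,d\mu\le C_a\sigma^a,\qquad\omega(x):=|x-\bar x|+|W(x-\bar x)|.\tag{5}$$

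*Step 2: $\Pi$ embeds $\mathcal M$.* Consider two kinds of vectors. The first are
$$\int_0^1D\kappa_i(u+\tau te)\,e\,d\tau,\qquad |e|=1,\quad t\ge0,\quad |u|\le1,\quad|u+te|\le1.$$
The second are the differences $\kappa_i(u)-\kappa_{i'}(u')$ with $|u|,|u'|\le1$ that have norm at least $1/K$.

All these vectors have norm at least $1/K$. Their parameter sets have $\epsilon$-nets of total size $C\epsilon^{-2d}$. By Step 1, their images under $\Pi$ are $C$-Lipschitz in the parameters. The probability that the image at some net point has norm at most $(C+1)\epsilon$ is $O(\epsilon^{-2d}\epsilon^{2d+1})$. Taking $\epsilon$ to be a small constant, we may assume that all the images have norm at least $\epsilon$. Thus
$$|\Pi(x-x')|\ge c|x-x'|\quad(x,x'\in\mathcal M),\qquad|D(\Pi\kappa_i)(u)e|\ge c\quad(|u|\le1,\ |e|=1).\tag{6}$$

*Step 3: a smooth inverse.* For $x_0\in\mathcal M$, choose $i$ as in the last part of Assumption 2, and write $x_0=\kappa_i(u_0)$. Let $P$ be the pseudoinverse of $D(\Pi\kappa_i)(u_0)$. The map $P\Pi\kappa_i$ has bounded derivatives, and its derivative at $u_0$ is the identity. By the inverse function theorem it has an inverse, with bounded derivatives up to order $\lceil\beta\rceil+1$, on a ball of fixed radius.

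Put $\iota=(P\Pi\kappa_i)^{-1}\circ P$. By (6), any $x\in\mathcal M$ with $|\Pi x-\Pi x_0|\le c'$ equals $\kappa_i(u)$ for some $|u-u_0|\le Cc'$. For a small constant $c'$, it follows that $\kappa_i(\iota(\Pi x))=x$.

Cover $\Pi\mathcal M$ by at most $C$ such balls of radius $c'/2$. Glue the maps $\kappa_i\circ\iota$ with smooth cutoffs that are supported in the doubled balls and sum to one on $\Pi\mathcal M$. This gives $\psi:\mathbb R^{2d+1}\to\mathbb R^D$, not depending on $\xi$, with $\psi(\Pi x)=x$ on $\mathcal M$. By Step 1, both $\psi$ and $\langle\xi,\psi\rangle$ are bounded by $C$ in $C^{\lceil\beta\rceil}$.

For $(u,s)\in\mathbb R^{2d+1}\times\mathbb R$, define
$$F_0(u,s)=f(\psi(u)),\qquad \ell(u,s)=s-\langle\xi,\psi(u)\rangle,\qquad v(x)=x-\psi(\Pi x).$$
Then $F_0\in\mathcal A(C)$ and $\ell(Wx)=\langle\xi,v(x)\rangle$. Both $v$ and $\ell\circ W$ vanish on $\mathcal M$, and $\psi,\ell$ are Lipschitz. Hence
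$$|v(x)|+|\ell(Wx)|\le C\omega(x).\tag{7}$$
By (5), $\|F_0\circ W-f\|\le C\sigma^{\beta\wedge1}$. If $\beta\le1$, take $F=F_0$ and the proof is complete.

*Step 4: the normal signal.* Let $\beta>1$ and $b=\nabla f\circ\psi$. Taylor's theorem gives
$$|f(x)-F_0(Wx)-\langle b(\Pi x),v(x)\rangle|\le C|v(x)|^{\beta\wedge2}.$$
For every unit vector $y$, the function $\langle y,b\rangle$ lies in $\mathcal H^{\beta-1}(C)$. Telescope the Taylor polynomials of $b$ at the corners of the grid cubes in $\mathbb R^{2d+1}$. This yields
$$b=\sum_{j,Q,\nu}b_{Q,\nu}e_{Q,\nu},\qquad b_{Q,\nu}\in\mathbb R^D,\qquad|b_{Q,\nu}|\le Ch_j^{\beta-1},$$
where $Q$ has level $j$ and $\nu$ has degree at most $\lceil\beta\rceil$. The bound is intrinsic because the coefficients are linear in $b$, so it can be checked against each unit vector $y$. Set
$$m_{Q,\nu}=\int e_{Q,\nu}(\Pi x)\,v(x)\,d(p-q),\qquad S=\sum_{j,Q,\nu}h_j^{\beta-1}|m_{Q,\nu}|.$$
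The sum is finite because $\beta>1$ and $|v|$ is integrable. By (5) and (7),
$$T[f]\le T[F_0\circ W]+CS+C\sigma^{\beta\wedge2}.\tag{8}$$

The vectors $m_{Q,\nu}$ do not depend on $\xi$, and $\Pr[|\langle\xi,m\rangle|<\tau|m|]\le\tau$ for fixed $m$. By Markov's inequality, with probability at least $1-2\tau$ the indices for which this event occurs carry at most half of $S$. For a small constant $\tau$ we may therefore assume
$$\sum_{j,Q,\nu}h_j^{\beta-1}|\langle\xi,m_{Q,\nu}\rangle|\ge\tau S/2.\tag{9}$$

*Step 5: a witness for the normal signal.* Let $Z_j=\sum_{Q,\nu}\operatorname{sign}\langle\xi,m_{Q,\nu}\rangle\,e_{Q,\nu}$, where $Q$ has level $j$. Then $|Z_j|\le C$. Let $E_j$ be the union of the level-$j$ cubes of $\mathbb R^{2d+2}$ that meet $\{|\ell|\le h_j\}$. Define
$$F_1(u,s)=\ell(u,s)\sum_{j\ge0}h_j^{\beta-1}Z_j(u)\mathbf 1_{E_j}(u,s).$$
On $E_j$ we have $|\ell|\le Ch_j$, so the $j$-th term of $F_1$ is at most $Ch_j^\beta$ in absolute value.

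Fix a cube of level $i$. The terms $j>i$ sum to $O(h_i^\beta)$. The terms $j\le i$ sum to $\ell$ times a polynomial of degree at most $\lceil\beta\rceil$, which is bounded by $C$ on the cube. Replacing $\ell$ by its Taylor polynomial of degree $\lceil\beta\rceil-1$ costs $O(h_i^\beta)$. Hence $F_1\in\mathcal A(C)$.

Since $|F_1|\le C|\ell|$, we have $\|F_1\circ W\|\le C\sigma$. Removing the indicators changes $F_1$ by at most
$$C|\ell|\sum_{j:\,h_j<|\ell|}h_j^{\beta-1}\le C|\ell|^\beta .$$
Without the indicators, $T[F_1\circ W]$ equals the left side of (9). So (5) and (7) give $T[F_1\circ W]\ge\tau S/2-C\sigma^\beta$. By (8), the function $F=F_0+C'F_1$ has the required properties for a large constant $C'$. ∎

### 5.2 Proofs of the upper bounds in Section 4

**Lemma 5.1.** *Fix a branch and omit its index. Let $k(x,x')=n\hat{\mathcal N}^{-1/2}\Phi(x)^\top A^{-1}\Phi(x')$ and $g=\langle a,\Phi\rangle$. Then*
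$$\mathbb E\|k\|^2_{L^2(\mu\otimes\mu)}\le16,\qquad\mathbb E\big[\hat{\mathcal N}^{1/2}a^\top Aa\big]\le\sqrt{\mathcal N}\,(|a|^2+n\|g\|^2).$$

*Proof.* We have $\operatorname{tr}(\mathrm{Id}-A^{-1})=\sum_i\Phi(z_i)^\top A^{-1}\Phi(z_i)$. Adding a sample does not increase the old summands, and adds a new one that is at most $1$. So it raises the trace by at most $1$.

Draw two more points $z_{n+1},z_{n+2}\sim\mu$. Let $Y$ have columns $\Phi(z_{n+1}),\Phi(z_{n+2})$, and put
$$\Gamma=Y^\top A^{-1}Y,\qquad H_{ij}=\Phi(z_i)^\top(A+YY^\top)^{-1}\Phi(z_j)\quad(i,j\le n+2).$$
Then $0\preceq H\preceq\mathrm{Id}$ and $\operatorname{tr}H\le\hat{\mathcal N}$. By Woodbury's identity, the last $2\times2$ block of $H$ is $\mathrm{Id}-(\mathrm{Id}+\Gamma)^{-1}$. Hence $\Gamma_{12}=\det(\mathrm{Id}+\Gamma)\,H_{n+1,n+2}$. The determinant is at most $4$, since $\Gamma_{11},\Gamma_{22}\le1$. By exchangeability of the $n+2$ points, with $0/0=0$,
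$$\mathbb E\|k\|^2_{L^2(\mu\otimes\mu)}=n^2\,\mathbb E\frac{\Gamma_{12}^2}{\hat{\mathcal N}}\le16n^2\,\mathbb E\frac{H_{n+1,n+2}^2}{\operatorname{tr}H}\le\frac{16n^2}{(n+1)(n+2)}\,\mathbb E\frac{\operatorname{tr}H^2}{\operatorname{tr}H}\le16 .$$

For the second claim, $\mathrm{Id}-A^{-1}$ is dominated by both $\mathrm{Id}$ and $A-\mathrm{Id}$. Taking expectations of the diagonal entries gives $\mathbb E\hat{\mathcal N}\le\mathcal N-1$. The same bound holds with one sample removed, so $\mathbb E[\hat{\mathcal N}\mid z_i]\le\mathcal N$. Now use $a^\top Aa=|a|^2+\sum_ig(z_i)^2$ and Jensen's inequality. ∎

**Proof of Proposition 4.1.** Condition on $Z=(z_1,\dots,z_n)$. Put
$$\delta=\int\Psi\,d(p-q),\qquad\Sigma=\int\Psi\Psi^\top d\mu,$$
and let $s$ be the Hilbert–Schmidt norm of $\Sigma$. It equals the $L^2(\mu\otimes\mu)$ norm of $\langle\Psi(x),\Psi(x')\rangle=\sum_b\pi_bk_b(x,x')$. By Lemma 5.1 and the triangle inequality, $\mathbb Es^2\le16$.

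Let $\hat\delta$ and $\hat\mu$ be the training versions of $\delta$ and $\mu$. Then $\mathbb E[\hat\delta\mid Z]=\delta$ and $\operatorname{Cov}(\hat\delta\mid Z)\preceq2\Sigma/n$. By (2),
$$\nabla_wL_n[f_w]=\tfrac14\hat\delta-\tfrac12\int\tanh(f_w/2)\,\Psi\,d\hat\mu .$$
This has norm at most $\sqrt n$, because $|\Psi|\le\sqrt n$. A gradient step maps $w$ to $\lambda^{-1}\nabla_wL_n[f_w]$, and the maximizer is a fixed point of this map. So all iterates, and the maximizer, have norm at most $\sqrt n/\lambda$. Using $|\tanh x|\le|x|$, the output $\hat w$ satisfies
$$|4\lambda\hat w-\hat\delta|\le n^{3/2}/\lambda\le n^{-1/2}.$$

The permutation test is unchanged by positive scaling, so we replace $\hat f$ by $4\lambda\hat f$. Given $Z$,
$$\mathbb E\|\hat f\|^2\le2s|\delta|^2+\frac{4s^2+2s}n,\qquad\mathbb E\big(T[\hat f]-|\delta|^2\big)^2\le\frac{(4s+2)|\delta|^2}n .$$
Given $\hat f$, the statistic $\hat T$ has mean $T[\hat f]$ and variance at most $2\|\hat f\|^2/n$. Given also the test data, $T_1$ has mean zero and variance at most $2n^{-2}\sum\hat f(x)^2$, where the sum is over the $2n$ test points. Consequently, given $Z$,
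$$\mathbb E(\hat T-|\delta|^2)^2+\mathbb ET_1^2\le C(1+s)^2\big(|\delta|^2/n+n^{-2}\big).$$

Acceptance requires at least $\lfloor\alpha(m_{\rm perm}+1)\rfloor\ge\alpha m_{\rm perm}/2$ indices with $T_i\ge\hat T$. By Markov's and Chebyshev's inequalities,
$$\Pr[\text{accept}\mid Z]\le\Pr\big[\hat T<\tfrac12|\delta|^2\,\big|\,Z\big]+\frac2\alpha\Pr\big[T_1\ge\tfrac12|\delta|^2\,\big|\,Z\big]\le\frac{C(1+s)^2}{\alpha n|\delta|^2}$$
whenever $n|\delta|^2\ge1$. The resulting bound on $\Pr[\text{accept}\mid Z]$ is trivial otherwise. Since a probability is at most one, we may replace the bound by its square root.

Finally, $g=\langle y,\Psi\rangle$ with $y_b=(n\pi_b)^{-1/2}\hat{\mathcal N}_b^{1/4}A_b^{1/2}a_b$. Hence $|\delta|\ge T[g]/|y|$, and Lemma 5.1 gives $\mathbb E|y|^2/n\le\sum_bV_b/\pi_b$. Average over $Z$ and apply the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 4.2.** We have $\varrho\le h_I^{2\beta}<4^\beta\varrho$. Each of (3) and (4) implies $\sqrt{N_I}/n\le\varrho$ and $2^I\le N_I\le n^{3/2}$. Each also implies $\varrho\ge n^{-4\beta/(4\beta+d)}$. The sequence $\zeta_j=h_j^{2\beta}N_j/n$ is log-convex. With $\vartheta=\frac14\wedge\frac d{4\beta+d}$, it satisfies
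$$\zeta_0=1/n\le\varrho n^{-\vartheta},\qquad\zeta_I\lesssim\varrho N_I/n.\tag{10}$$
Under (3), log-convexity of $N_j$ gives in addition
$$N_I^2\le N_{2I}\le n^{3/2}.\tag{11}$$

*Part 1.* By (10) and log-convexity, $\zeta_j\lesssim\varrho(1+N_I/n)2^{-\vartheta(I-j)/2}$ for $j\le I$. Lemma 3.1 and the inequality $4^\beta e^{-r}<1$ then bound the coefficient vector $a_0$ of $G_I$:
$$\frac{|a_0|^2}n\lesssim\sum_{j\le I}(1+I-j)^{2D+1}\frac{h_j^{2\beta}N_j}{m_j}\lesssim\sum_{j\le I}(1+I-j)^{2D+3}\big(h_j^{2\beta}e^{-r(I-j)}+\zeta_j\big)\lesssim\varrho\Big(1+\frac{N_I}n\Big).$$
The same lemma gives $\mathcal N_0\lesssim\sum_{j\le I}(1+I-j)^{2D+1}N_j\lesssim N_I$, so $\mathcal N_0\lesssim N_I\wedge n$. Proposition 3.2 gives $\|G_I\|\le\|F\|+C\sqrt\varrho$. It remains to observe that
$$\frac{\sqrt{N_I\wedge n}}n\Big(1+\frac{N_I}n\Big)\le2\varrho .$$
Under (3), this holds because $N_I\le n$ by (11). Under (4), the left side is at most $\sqrt{N_I}/n+N_I/n^{3/2}\le2\varrho$.

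*Part 2.* By Lemma 3.1,
$$\mathcal N_{j,t}\lesssim(1+t)^{2D+1}(N_j\wedge n),\qquad\frac{|a_{j,t}|^2}n+\|g_{j,t}\|^2\lesssim(1+t)^{2D}h_j^{2\beta}\Big(e^{-t}+\frac{N_j}n\Big).$$
Thus $V_{j,t}\lesssim c_{j,t}^2$, and $\sum V_{j,t}/\pi_{j,t}\lesssim(\sum c_{j,t})^2$. We show that $\sum c_{j,t}\lesssim\varrho$. Write
$$c_{j,t}\le(1+t)^{2D}(u_je^{-t/2}+v_j),\qquad u_j^2=\frac{h_j^{2\beta}\sqrt{N_j}}n,\qquad v_j^2=\zeta_j\frac{\sqrt{N_j\wedge n}}n .$$

First let $I<j\le2I$. By (11),
$$u_I\lesssim\varrho,\qquad u_{2I}\lesssim\varrho n^{-1/8},\qquad \zeta_I/\sqrt n\lesssim\varrho^2n^{-1/8},\qquad\zeta_{2I}/\sqrt n\lesssim\varrho^2 .$$
The sequences $u_j$ and $\zeta_j$ are log-convex, $v_j^2\le\zeta_j/\sqrt n$, and $2^I\le n$. Hence
$$u_j\lesssim\varrho\,2^{-(j-I)/8},\qquad v_j\lesssim\varrho\,2^{-(2I-j)/16}.$$
Since $t\le r(2I-j)$, these levels contribute at most $C\sum_j\big(u_j+(1+2I-j)^{2D+1}v_j\big)\lesssim\varrho$.

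Now let $j\le I$. Then $u_j\le2^{\beta(I-j)}u_I$ and $t>r(I-j)$. The terms containing $u_j$ therefore sum to at most
$$C\varrho\sum_{i\ge0}(1+i)^{2D}(2^\beta e^{-r/2})^i\lesssim\varrho .$$
By (10) and (11), $\zeta_j\le\zeta_0\vee\zeta_I\lesssim\varrho n^{-\vartheta}$, so $v_j\lesssim\varrho n^{-\vartheta/2}$. The terms containing $v_j$ sum to at most $C(1+I)^{2D+2}\varrho n^{-\vartheta/2}\lesssim\varrho$. ∎

**Proof of Theorem 4.3.** If $|f|\le B$, then $\log\cosh(f/2)\ge cf^2$. For $L[f]\ge0$, identity (2) gives
$$T[f]\ge4L[f]+4c\|f\|^2\ge2L[f]+c'\sqrt{L[f]}\,\|f\|.\tag{12}$$

Assume (G), (3) and the event of Proposition 3.2. For $F\in\mathcal A(C)$,
$$T[G_{2I}]\ge T[F]-2\|F-G_{2I}\|\ge T[F]-C\varrho .$$
By Propositions 4.1 and 4.2, the conditional acceptance probability is at most $\gamma/4$ as soon as
$$T[F]\ge C''\big(\varrho+\sqrt\varrho\,\|F\|\big)\tag{13}$$
for a large constant $C''$.

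*Part 1.* Take $F=f_{\rm tar}$. Then (12) implies (13).

*Part 2.* We have $\sigma^\beta\le\rho_\infty\le1$. So $N(h)=h^{-d}$ at both scales appearing in (3), and (3) holds in dimension $2d+2$ because $\rho_\infty\ge\rho_0$. Take $F$ from Theorem 3.3. Since $\sigma^{\beta\wedge2}\le\rho_\infty$ and $\sigma^{\beta\wedge1}\le\sqrt{\rho_\infty}$, inequality (12) implies (13) for the projected distributions. All constants are intrinsic. The total failure probability is at most $\gamma/2+\gamma/4+\gamma/4$.

*Part 3.* Here $d(p-q)=2\tanh(f/2)\,d\mu$. Apply Proposition 3.2 to $F=f$. Then
$$T[G_I]\ge T[f]-\|f\|\,\|f-G_I\|\ge T[f]-C\sqrt{\rho_*}\,\|f\|.$$
Apply Proposition 4.1 with $g=G_I$, assigning zero to every fine branch. Part 1 of Proposition 4.2 and (12), with $L[f]=\mathrm{JSD}(p,q)$, finish the proof. ∎

**Proof of Corollary 4.5.** Define $I$ from $\varrho=\rho$ or $\rho_*$, and keep the shells $t\le2rI=O(\log n)$. Assign the levels $j\le I$ to the branch $(I+1)^{-1/2}(\phi_0,\dots,\phi_I)$. For part 1, also assign each level $I<j\le2I$ to $\phi_j$. These branches exist, since $2^I\le n^{3/2}$ in both cases and $2^{2I}\le n^{3/2}$ under (3). As in Proposition 3.2, the coarse piece is within $C\sqrt\varrho$ of $F$. In part 1, the sum of all pieces is within $C\varrho$ of $F$.

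Use Lemma 3.1 with $\tau=\log n$. Up to powers of $\log2n$, the estimates in the proof of Proposition 4.2 bound the coarse $V_b$ by $\varrho(\varrho+\|F\|^2)$. In the same sense they bound the $V_b$ of level $j$ by $u_j^2+v_j^2\lesssim\varrho^2$. There are $O(\log n)$ branches, each with $1/\pi_b=O(\log n)$. Conclude as in Theorem 4.3. ∎

### 5.3 Proof of the lower bounds

**Lemma 5.2.** *There is $c_0\in(0,1/2]$, depending only on $\alpha,\gamma$, with the following property. Take any $2k$ distinct points, and let*
$$0<\epsilon\le c_0\big(1\wedge(\sqrt k/n+k/n^{3/2})\big)^{1/2}.$$
*Every possibly randomized test of level $\alpha$ on these points has power less than $1-\gamma$ against some pair $p=(1+\eta)\mu$, $q=(1-\eta)\mu$ supported on them, with $\eta\in\{0,\pm\epsilon\}$ and $\mu(\eta\ne0)\ge1/7$.*

*Proof.* Label the points $(i,\pm)$ for $i\le k$. Put $n_0=C_0n$, with $C_0$ large, and $\theta=n_0/k$.

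If $\theta>1/2$, call every index light. Otherwise, make each index heavy independently with probability $\theta$, and call the rest light. Give heavy indices weight $w_i=1$ and light indices weight $w_i=\theta$. Under the null prior, set $\eta_i=0$ for all $i$. Under the alternative prior, set $\eta_i=\pm\epsilon$ with independent fair signs for light $i$, and $\eta_i=0$ for heavy $i$. Define
$$p(i,\pm)=\frac{w_i(1\pm\eta_i)}{2\sum_lw_l},\qquad q(i,\pm)=\frac{w_i(1\mp\eta_i)}{2\sum_lw_l}.$$
Flipping the sign of a sample from $p$ gives a sample from $q$. The data can thus be generated from $6n$ samples of $p$.

Observe instead independent Poisson counts with means $w_i(1\pm\eta_i)/2$. Given $w,\eta$ and the total count, a random ordering of the observations is an i.i.d. sample from $p$. Run the test if the total is at least $6n$, and accept otherwise.

If $\theta\le1/2$, Chebyshev's inequality shows that the number of heavy indices is at most $3n_0/2\le3k/4$ with probability at least $1-4/n_0$. The light indices then have total weight at least $n_0/4$, which is at least $1/7$ of the whole. Both statements always hold if $\theta>1/2$. Choose $C_0$ so that, except with probability $(1-\alpha-\gamma)/3$, they hold and the total count is at least $6n$. It now suffices to make the total variation distance between the two mixtures smaller than $(1-\alpha-\gamma)/3$.

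Both mixtures are products over $i$, and the count at index $i$ has the same law under both. Given that $i$ is light and has count $l$, the likelihood ratio of its $l$ signs has null variance
$$\chi_l=\tfrac12\big[(1+\epsilon^2)^l+(1-\epsilon^2)^l\big]-1\le2^l\epsilon^4\,\mathbf 1_{l\ge2}.$$

If $\theta>1/2$, the chi-squared divergence for one index is $\cosh(\theta\epsilon^2)-1$. For the product it is at most $\exp(n_0^2\epsilon^4/(2k))-1$. In this case $k/n^{3/2}\le\sqrt{2C_0}\sqrt k/n$, so the exponent is $O(c_0^4)$.

If $\theta\le1/2$, the probability that $i$ is light with count $l$ is at most $\theta^l/l!$. The probability of count $l$ is at least $\theta/(e\,l!)$. The divergence for one index is therefore at most
$$\sum_{l\ge2}\frac{(\theta^l/l!)^2}{\theta/(e\,l!)}\,\chi_l\le C\theta^3\epsilon^4 .$$
For the product it is at most $\exp(Cn_0^3\epsilon^4/k^2)-1$. In this case $\sqrt k/n\le k/n^{3/2}$, so the exponent is again $O(c_0^4)$.

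Total variation is at most the square root of the chi-squared divergence [19, Section 2.4]. Taking $c_0$ small completes the proof. ∎

**Proof of Theorem 4.4.** Take a pair from Lemma 5.2, and suppose that $f=a\operatorname{sign}\eta$ on its support, where $0<a\le\epsilon$. By (2) and $\log\cosh x\le x^2/2$,
$$L[f]\ge\tfrac17\big(a\epsilon/2-a^2/8\big)\ge a\epsilon/20.\tag{14}$$

*Placing the points.* We claim that for $0<h\le1$ there are $2\lceil N(h)\rceil$ points within $\sigma/2$ of $\mathcal M$ that are $h/(16K)$-separated.

By Assumption 1, a maximal $h/(4K)$-separated subset of $\mathcal M$ has at least $4h^{-d}$ points. This proves the claim for $h\ge\sigma$. For $h<\sigma$, take such a set at scale $\sigma$. Around each of its points, the ball of radius $\sigma/(16K)$ contains at least $(\sigma/h)^D$ points that are $h/(16K)$-separated, by comparison of volumes. Together these give at least $4N(h)$ points.

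Since $c_1\ge3$, every distribution supported within $\sigma$ of $\mathcal M$ lies in $\mathcal P_\sigma$. Moreover, arbitrary values of size at most $ch^\beta$ at the separated points are interpolated by some $f\in\mathcal H^\beta(B)$. To see this, use disjoint smooth radial bumps that are constant near their centers. Their derivatives have operator norms independent of $D$, so $c$ is intrinsic.

*Part 1.* At $\varrho=\rho$, one of the inequalities in (3) is an equality. If it is the first, take $h=\rho^{1/(2\beta)}$ and $a=\epsilon=c\sqrt\rho$. If it is the second, take $h=\rho^{1/\beta}$, $\epsilon=c_0$ and $a=c\rho$. In both cases Lemma 5.2 applies with $k=\lceil N(h)\rceil$, and (14) gives $L[f]\gtrsim\rho$.

*Part 2.* Part 1 with $\sigma=0$ gives the term $\rho_0$, with an intrinsic constant. For the noise term, let $\sigma>0$, $k=\lceil n^{3/2}\rceil$ and $\epsilon=c_0$. Fix $x_0\in\mathcal M$, and use the points $x_0+\frac\sigma2\mathbf e_i$ for $i\le2k$, where $\mathbf e_i$ are the coordinate vectors.

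For $\beta\le2$, radial bumps give $a=c\sigma^\beta$. For $\beta>2$, let $s_i$ be the sign of $\eta$ at the $i$-th point, and take
$$f(x)=c\,\varphi(|x-x_0|^2)\sum_{i\le2k}s_i\,(x-x_0)_i^2 ,$$
where $\varphi$ is smooth, compactly supported and equal to $1$ on $[0,1]$. The quadratic form has operator norm at most one, so $f\in\mathcal H^\beta(B)$ for an intrinsic $c$. Here $a=c\sigma^2/4$. In both cases (14) gives the claim.

*Part 3.* Take $h=\rho_*^{1/(2\beta)}$ and $k=\lceil N(h)\rceil$. Equality in (4) gives $\sqrt k/n+k/n^{3/2}\ge\rho_*$, so we may take $\epsilon=c\sqrt{\rho_*}$. The values of $\log\frac{1+\eta}{1-\eta}$ have size at most $4\epsilon$. For small $c$ they are therefore interpolated in $\mathcal H^\beta(B)$. By (14) with $a=\epsilon$, we have $\mathrm{JSD}(p,q)\ge\epsilon^2/20$.

*Densities.* Replace each atom by the uniform distribution on a small ball around it, taken in $\mathbb R^D$ if $\sigma>0$ and in $\mathcal M$ if $\sigma=0$. A test for these distributions yields a randomized test for the atoms, so Lemma 5.2 still applies. For small enough radii, the bump functions are constant on the balls, and $L[f]$ for the quadratic target changes arbitrarily little. ∎

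## 6 Conclusion and discussion

We have found, up to constants, the smallest softmax objective of a smooth witness that guarantees detection for near-manifold data. A ReLU logit test attains it. In fixed ambient dimension, noise only slows the rate. Uniformly in the ambient dimension, it creates a floor of order exactly $\sigma^{\beta\wedge2}$.

The upper bounds concern a specified network. Its hidden units are fixed, it is normalized on unlabeled data, and its output layer is trained with strong weight decay. The trained logit is then close to a scaled kernel witness, and it is not a calibrated estimate of $\log(p/q)$. We do not show that every approximate maximizer over a general Lipschitz network class, as allowed in [6], reaches these boundaries. That question remains open, as does the exact logarithmic price of adaptation in Corollary 4.5.
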